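# No finite-dimensional Lipschitz reformulation restores monotonicity in linearly convergent Nash equilibrium seeking under partial-decision information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial-decision information, a strongly monotone game is usually rewritten as an equation whose operator is only *restricted* monotone. We show that a better rewriting cannot remove this defect. We consider finite-dimensional formulations made of a smooth coupling term and of local terms, each Lipschitz in one agent's partial gradient and private view of the state. Suppose that, for every unconstrained game with scalar actions and condition number at most 10, the formulation has a unique zero, which encodes the Nash equilibrium, obeys a local error bound and has nonzero index. Then, for a generic game, its Jacobian determinant takes both signs in every neighborhood of that zero, so no preconditioner makes it monotone. Consequently, a globally convergent, locally exponentially stable algorithm of this form is generically not nonexpansive in any norm, and arbitrarily small constant errors give it multiple steady states. Under uniform global bounds and linear coupling, a sign change also occurs for games with arbitrarily small second derivatives of the pseudo-gradient. Finally, with monotone linear coupling and separable local terms, restricted monotonicity cannot hold for all step sizes.

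## I. Introduction

Monotone operator theory is the standard tool for computing a Nash equilibrium (NE). Once the equilibrium conditions are written as a monotone inclusion, splitting methods provide nonexpansive iterations, which can be averaged, accelerated or perturbed by general rules.

In the partial-decision information scenario, each agent evaluates its gradient at its own estimate of the joint action, and the usual operators are no longer monotone. One may suspect that this is due to a poor choice of variables. The agents know their costs analytically, so they could also exchange multipliers, past gradients, proximal responses or summaries of their costs. We ask whether any finite number of such variables can restore monotonicity.

*Literature review:* Fixed-step methods rely on monotonicity with respect to the equilibrium only [2]–[5], [8]. Bianchi, Belgioioso and Grammatico [1] used this restricted property to obtain a single-layer preconditioned proximal-point algorithm (PPPA), which converges linearly for step sizes $\alpha<\alpha_{\max}$. Full monotonicity appears as an extra hypothesis, for instance for the accelerated method in [5] and in part of [7].

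The closest negative statement that we know is in [6, footnote 1]: the extended pseudo-gradient is monotone only if the game is decoupled. It concerns one particular operator. Other impossibility results address different questions. The theorem of [9] rules out convergence of uncoupled dynamics in general games, whereas in our games convergence is easy to obtain. The lifting bounds of [10], [11] assume that the local operators are already monotone.

Our model is in the spirit of finite-dimensional message spaces [12]. The proof borrows the cut-and-paste argument of communication complexity [13], and the principle that a Lipschitz function on an $\ell_\infty$-cube depends appreciably on few coordinates [14].

*Contribution:* We give a negative answer for regular Lipschitz formulations (§III), a class that contains the operator and the iteration of [1].

- We prove that the Jacobian determinant of every such formulation changes sign, for an open dense set of strongly monotone games. Under uniform bounds and linear coupling, this also happens for some nearly quadratic game (§IV).
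- We deduce that no such formulation is monotone for all games, even after game-dependent preconditioning. The associated linearly convergent algorithms generically acquire unstable steady states under arbitrarily small constant errors (§V).
- We show that, with separable local terms and monotone linear coupling, an upper bound on the step size is necessary even for restricted monotonicity (§V).

*Basic notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb B(c,r)$ is a closed ball. For a map $F$, let $\|F\|_\infty=\sup_x\|F(x)\|$ and $\|F\|_*=\sup_x\|F(x)\|/(1+\|x\|)$. The Jacobian $D\Psi$ of a Lipschitz map exists almost everywhere. Its determinant *takes both signs* if it takes each on a set of positive measure. A property is *generic* if it holds on a countable intersection of open dense sets.

*Operator-theoretic notation:* A map $\Psi$ is $\mu$-strongly monotone if $\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, and monotone if this holds with $\mu=0$. The property is *restricted* if $z'$ is fixed.

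We write $\deg(\Psi,\mathcal D,w)$ for the Brouwer degree on a bounded open set $\mathcal D$. It is additive in $\mathcal D$ and invariant under homotopies without solutions on $\partial\mathcal D$. The *index* of an isolated zero is the degree on a small ball around it. For Lipschitz $\Psi$ we use two standard facts [15].

- **(D1)** For almost every $w\notin\Psi(\partial\mathcal D)$, the solutions of $\Psi(y)=w$ in $\mathcal D$ are finitely many, $D\Psi$ exists and is nonsingular at each, and $\deg(\Psi,\mathcal D,w)$ is the sum of $\operatorname{sign}\det D\Psi$ over them.
- **(D2)** For measurable $E$, $\operatorname{vol}\Psi(E)\le\int_E|\det D\Psi|$, and the left side is positive if the right side is.

## II. Mathematical background

We consider $N\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R$ to minimize $J_i(x_i,x_{-i})$. The pseudo-gradient is $F=\operatorname{col}(F_1,\dots,F_N)$, with $F_i=\nabla_{x_i}J_i$. Scalar unconstrained actions suffice for our purpose, since a method for general games must handle this case.

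Let $\mathcal G$ be the set of $\mu$-strongly monotone, $\theta$-Lipschitz maps $F:\mathbb R^N\to\mathbb R^N$. Each $F\in\mathcal G$ is the pseudo-gradient of the convex game $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$, whose unique NE $x^*$ is the zero of $F$. We therefore call $F$ a game.

The set $\mathcal G$ is convex, and complete under $\|\cdot\|_*$, which defines its topology. A Lipschitz map belongs to $\mathcal G$ if and only if $DF+DF^\top\succeq2\mu I$ and $\|DF\|\le\theta$ almost everywhere.

**Standing Assumption 1.** $\theta\ge10\mu>0$. □

After scaling the costs, we take $\mu=1/4$ and $\theta\ge5/2$.

## III. Distributed Nash equilibrium seeking

**Definition 1.** A *Lipschitz formulation* is a family of operators on $\mathbb R^m$, for some finite $m$,
$$
\mathcal A_F(z)=K(z)+\sum_{i=1}^N A_i(F_i;C_iz),\qquad F\in\mathcal G, \tag{1}
$$
such that:

1. $K$ is continuously differentiable, and the matrix $C=\operatorname{col}(C_1,\dots,C_N)$ has full row rank;
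2. each map $(F_i,y)\mapsto A_i(F_i;y)\in\mathbb R^m$ is Lipschitz on bounded sets, with the norm $\|\cdot\|_*$ on $F_i$;
3. $\mathcal A_F$ has a unique zero $z_F$, and $x_1^*=\pi(F_1;z_F)$ for a map $\pi$ that is Lipschitz on bounded sets. □

The vector $C_iz$ is the view of agent $i$. The rank condition says that the views can vary independently, and it is how partial-decision information enters. It excludes $\mathcal A_F=F$, where all agents read the same point.

The design may depend on $N$, $\mu$, $\theta$ and the communication graph. Condition 2 allows any fixed number of gradient evaluations and proximal best responses, combined by locally Lipschitz operations.

**Definition 2.** A Lipschitz formulation is *regular* if, for each $F\in\mathcal G$, the zero $z_F$ has nonzero index and there is $c_F>0$ such that
$$
\|z-z_F\|\le c_F\|\mathcal A_F(z)\|\quad\text{for all $z$ near $z_F$}. \tag{2}
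$$

Neither $c_F$ nor the neighborhood needs to be uniform in $F$. Regularity follows from any of the usual routes to linear convergence.

**Lemma 1.** A Lipschitz formulation is regular if, for each $F\in\mathcal G$, one of the following holds:

- (a) $\mathcal A_F$ is restricted strongly monotone with respect to $z_F$, in some inner product;
- (b) (2) holds, and $\Phi\mathcal A_F$ is monotone near $z_F$ for some nonsingular matrix $\Phi$;
- (c) $z_F$ is a locally exponentially stable fixed point of $T_F=\mathrm{Id}-\mathcal A_F$. □

**Remark 1.** The operator of [1] is $\boldsymbol F_{\rm a}(\boldsymbol x)=\alpha\mathcal R^\top\boldsymbol F(\boldsymbol x)+(I-\boldsymbol W)\boldsymbol x$. Here $\boldsymbol x$ stacks the estimates $\boldsymbol x_i$, the matrix $\boldsymbol W$ mixes them, and $\mathcal R^\top\boldsymbol F$ places $F_i(\boldsymbol x_i)$ in the entry of agent $i$'s own action. This is (1) with $C=I$. For the PPPA map $T_F$ of [1], $\mathrm{Id}-T_F$ has the form (1) with $C=(I+\boldsymbol W)/2$. Both are regular for small $\alpha$.

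More generally, let each agent apply a Lipschitz rule $\varphi_i(F_i;\cdot)$ to its memory $z_i$. Let a matrix $M$ then mix the results, or deliver them to buffers. For $T_F(z)=M\operatorname{col}(\varphi_i(F_i;z_i))$, the operator $\mathrm{Id}-T_F$ has the form (1) with $C=I$, on any graph. □

**Remark 2.** With multipliers for Laplacian constraints, $\mathcal A_F$ is typically invariant along a fixed subspace $V$ and takes values in $V^\perp$. Adding the projector onto $V$ to $K$ removes this source of non-uniqueness. It only replaces some zero eigenvalues of $D\mathcal A_F$ by ones. □

## IV. Monotonicity analysis

The main difficulty is that $z_F$ may carry information on the costs besides $x^*$. We first find a scale at which this information is negligible. At that scale, we give the agents data from two different games, so that the operator has two separate groups of zeros, and hence a region of reversed orientation. Finally, we reproduce this region with the data of a single game.

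By the rank condition, a linear change of coordinates gives $z=(z^1,z^2)$ and
$$
\mathcal A_F(z)=K(z)+P(F_1;z^1)+Q(F_{-1};z^2), \tag{3}
$$
where $Q$ collects agents $2,\dots,N$. The change multiplies $\det D\mathcal A_F$ by a nonzero constant.

### A. Construction of the games

A *pattern* with root $x_G$ and margin $\nu\in(0,\frac12]$ is a smooth game $G\in\mathcal G$ such that

- $\|G-\mathrm{Id}\|_\infty\le1$, and $G(x)=x$ for $\|x\|\ge1$;
- $G(x)=x-x_G$ on $\mathbb B(x_G,\nu)\subset\mathbb B(0,1)$.

Patterns with a common root and margin form a convex set. Let $q=1/300$ and $\boldsymbol u=\operatorname{col}(1,1,0,\dots,0)$.

**Lemma 2.** For every $d\ge3$, there are numbers $\xi_s$, indexed by the vertices of the cube $\{\pm1\}^d$, and functions $a_e,b_e$, indexed by its edges, such that:

1. $|\xi_s-\xi_{s'}|\ge q^d/12$ for adjacent $s,s'$;
2. if distinct edges $e,f$ meet at $s$, then $G^{ef}(x)=\operatorname{col}(a_e(x),b_f(x),x_3,\dots,x_N)$ is a pattern with root $\xi_s\boldsymbol u$ and margin $\nu=q^d/144$. □

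The map $G^{ee}$ vanishes at the roots of both endpoints of $e$, so it is not in $\mathcal G$. Yet each of its components belongs to some game in $\mathcal G$.

A *site* is a triple $(F,c,r)$ with $F\in\mathcal G$ and $F(x)=x-c$ on $\mathbb B(c,r)$. *Inserting* a pattern $G$ gives
$$
F[G](x)=F(x)+r\,(G-\mathrm{Id})\big((x-c)/r\big).
$$
Its Jacobian is almost everywhere a Jacobian of $F$ or of $G$, so $F[G]\in\mathcal G$. For $0<\eta\le\nu$, the triple $(F[G],c+rx_G,\eta r)$ is again a site.

The *descendants* of a site are obtained by repeating this operation zero or more times. Since the radii at least halve, all insertions made in a site of radius $r$ and in a chain of its descendants change the game by at most $2r$ in $\|\cdot\|_\infty$.

We fix an initial site $(F^\circ,c_0,r_0)$ and a constant $\Lambda\ge1$. Let $z^\circ=z_{F^\circ}$ and $Z=\mathbb B(z^\circ,10\Lambda^2r_0)$. Lemmas 3–5 assume the following bounds, on $Z$ and for the games built from the initial site.

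- **(U1)** $K,P,Q$ are $\Lambda/3$-Lipschitz in $z$, and $\pi$ is $\Lambda$-Lipschitz in $z$.
- **(U2)** $P$, $Q$ and $z_F$ are $\Lambda$-Lipschitz in $F$, with respect to $\|\cdot\|_\infty$.
- **(U3)** $\|z-z_F\|\le\Lambda\|\mathcal A_F(z)\|$, and all the zeros $z_F$ have the same index $\iota\ne0$.
- **(U4)** $\|DK(z)-DK(z^\circ)\|\le\tau$, where $\tau=\tau(m,\Lambda)$ is defined next.

Consider the $\Lambda$-Lipschitz maps from the unit ball of the $z^2$-space to $\mathbb R^m$ that vanish at the origin. By the Arzelà–Ascoli theorem, they can be partitioned into finitely many *classes* of uniform diameter at most $1/(4\Lambda)$. Let $n_0=n_0(m,\Lambda)\ge1$ bound the number of classes. We apply Lemma 2 with $d=2n_0+1$, and set
$$
\rho=\frac{q^d}{48\Lambda},\qquad \gamma=\frac{\rho}{2\Lambda},\qquad R=3\Lambda^2,\qquad \varepsilon=\frac{\gamma^2}{50\Lambda^2R}.
$$
We choose $\tau\in(0,\gamma/(8R)]$ so that any two $m\times m$ matrices of norm at most $\Lambda$, at distance at most $\tau$, have determinants within $(\gamma/(4R))^m$ of each other.

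The first step finds a site where the zero depends, up to a small error, only on the equilibrium.

**Lemma 3.** Every descendant of the initial site has a descendant $(F,c,r)$ such that
$$
\|z_{F[G]}-z_{F[G']}\|\le\varepsilon r
$$
for all patterns $G,G'$ of Lemma 2 that belong to the same vertex. □

At such a site we define, for all edges $e,f$ and $\|y\|\le R$,
$$
\mathcal B_{ef}(y)=r^{-1}\mathcal A_{F[G^{ef}]}(z_F+ry).
$$
By (3), this makes sense also for $e=f$, because $P$ receives only $a_e$ and $Q$ only $b_f$.

**Lemma 4.** At a site given by Lemma 3, there are an edge $e=\{s,s'\}$ and points $y_s,y_{s'}\in\mathbb B(0,\Lambda)$, with $\|y_s-y_{s'}\|\ge3\rho$, such that:

1. on $\mathcal D=\{\|y\|<R\}\setminus(\mathbb B(y_s,\rho)\cup\mathbb B(y_{s'},\rho))$, we have $\deg(\mathcal B_{ee},\mathcal D,0)=-\iota$, and $\|\mathcal B_{ee}\|\ge\gamma$ on $\partial\mathcal D$;
2. $\|\mathcal B_{ee}(y_s)\|\le3\Lambda\varepsilon$, and for each edge $f\ne e$ at $s$ the zeros of $\mathcal B_{ef}$ and $\mathcal B_{fe}$ lie within $\varepsilon$ of $y_s$. The same holds at $s'$. □

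Next, we replace the mismatched data by one admissible game.

**Lemma 5.** There is a game $F$, built from the initial site, such that $\iota\det D\mathcal A_F<0$ on a subset of $Z$ of positive measure. The same holds for all games close enough to $F$ that satisfy (U1).

Moreover, the proofs of Lemmas 3–5 only involve insertions of convex combinations of the patterns $G^{ef}$, at radii at least $\bar c\,r_0$, where $\bar c=\bar c(m,\Lambda)>0$. □

### B. Main results

The uniform bounds can be extracted from Definition 2 by a category argument.

**Lemma 6.** Consider a regular Lipschitz formulation. Every nonempty open subset of $\mathcal G$ contains a ball $\mathcal V$, with center $F^\circ$, for which there are $c_0$ and $\Lambda$ with the following property. For all small $r_0>0$, $(F^\circ,c_0,r_0)$ is a site, the games built from it lie in $\mathcal V$, and (U1)–(U4) hold throughout $\mathcal V$. □

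**Theorem 1.** Let Standing Assumption 1 hold, and consider any regular Lipschitz formulation. For every $r>0$, there is an open dense subset of $\mathcal G$ on which $\det D\mathcal A_F$ takes both signs in $\mathbb B(z_F,r)$. This subset contains infinitely differentiable games. For a generic $F\in\mathcal G$, $\det D\mathcal A_F$ takes both signs in every neighborhood of $z_F$. □

One might hope to escape by bounding the curvature of the pseudo-gradient. Let $\mathcal G_\sigma$ be the set of smooth $F\in\mathcal G$ with $\|D^2F\|\le\sigma$ everywhere. We call a formulation *uniform* if:

- $K$ is linear;
- $A_i$ and $\pi$ are globally Lipschitz, with the distance $\|\cdot\|_\infty$ on the partial gradients;
- (2) holds for all $z$, with a constant independent of $F$.

For small $\alpha$, the operator $\boldsymbol F_{\rm a}$ is uniform.

**Theorem 2.** Let Standing Assumption 1 hold and let $\sigma>0$. Consider any uniform regular Lipschitz formulation, defined on $\mathcal G_\sigma$ in place of $\mathcal G$. Then $\det D\mathcal A_F$ takes both signs for some $F\in\mathcal G_\sigma$. □

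The condition $\sigma>0$ is sharp. For quadratic games $\boldsymbol F_{\rm a}$ is affine, so its restricted strong monotonicity is strong monotonicity.

## V. Discussion on algorithms and step sizes

**Corollary 1.** Suppose that a Lipschitz formulation satisfies (2) for every $F\in\mathcal G$. Then there is a game for which $\Phi\mathcal A_F$ is not monotone on any neighborhood of $z_F$, for any nonsingular matrix $\Phi$. □

*Proof.* Otherwise the formulation is regular by Lemma 1(b). The Jacobian of a monotone map has no negative real eigenvalue, so its determinant is nonnegative. This contradicts Theorem 1. ∎

In particular, no Lipschitz formulation is strongly monotone for all games in $\mathcal G$. Within this class, the hypothesis of the accelerated method in [5] cannot be enforced by design.

**Corollary 2.** Let $T_F=\mathrm{Id}-\mathcal A_F$ for a Lipschitz formulation, and let $z_F$ be locally exponentially stable under $T_F$ for every $F\in\mathcal G$. Then, for a generic game:

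1. $T_F$ is not nonexpansive in any norm, on any neighborhood of $z_F$;
2. there are arbitrarily small constant vectors $w$ for which $z^{k+1}=T_F(z^k)+w$ has at least three equilibria, one of them unstable. □

*Proof.* By Lemma 1(c) and its proof, the formulation is regular with index 1. Take a generic game from Theorem 1. Arbitrarily close to $z_F$, there is a set $E$ of positive measure on which $\det(I-DT_F)<0$. On $E$, the matrix $DT_F$ has a real eigenvalue larger than 1, which proves the first claim.

By (D2), we can choose $w\in\mathcal A_F(E)$ for which (D1) holds on a fixed ball around $z_F$. For $E$ close enough to $z_F$, the vector $w$ is small and the degree equals 1. One solution of $\mathcal A_F(z)=w$ has sign $-1$, so at least two have sign $+1$. The former is unstable by linearization. ∎

We turn to the bound $\alpha<\alpha_{\max}$ of [1]. It would disappear if the local terms were restricted monotone on their own.

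**Theorem 3.** Let Standing Assumption 1 hold. Consider a regular Lipschitz formulation
$$
\mathcal A_F(z)=Kz+\boldsymbol A_F(z),\qquad \boldsymbol A_F(z)=\operatorname{col}\big(\tilde A_i(F_i;z_i)\big),\qquad K+K^\top\succeq0,
$$
where $z=\operatorname{col}(z_i)$ and $\tilde A_i$ takes values in the space of $z_i$. Then, for some $F\in\mathcal G$, the operator $\boldsymbol A_F$ is not restricted monotone with respect to $z_F$. Hence neither is $K+\alpha\boldsymbol A_F$, for all large enough $\alpha$. □

**Remark 3.** These results do not deny convergence, which holds in [1]. Nor do they deny bounded sensitivity to errors: by (2), the equilibria near $z_F$ in Corollary 2 lie within $O(\|w\|)$ of it.

They concern the whole state space. A scheme that broadcasts the joint action may be contractive on the subspace where all copies agree exactly.

Finally, the words "every neighborhood" in Theorem 1 cannot be extended to smooth games. For continuously differentiable $F$ and small $\alpha$, the operator $\boldsymbol F_{\rm a}$ is strongly monotone near its zero. □

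## VI. Example: two agents

We illustrate the sign change for the operator of [1]. Let $N=2$, with edge weight $\omega>0$ and estimates $\boldsymbol x_1=(x_1,\hat x_2)$, $\boldsymbol x_2=(\hat x_1,x_2)$. At a state where $\nabla F_1(\boldsymbol x_1)=(1,-t_1)$ and $\nabla F_2(\boldsymbol x_2)=(-t_2,1)$,
$$
\det D\boldsymbol F_{\rm a}=\det\begin{bmatrix}\alpha+\omega&-\alpha t_1&-\omega&0\\0&\omega&0&-\omega\\-\omega&0&\omega&0\\0&-\omega&-\alpha t_2&\alpha+\omega\end{bmatrix}=\alpha^2\omega^2(1-t_1t_2).
$$
If the estimates agree, strong monotonicity forces $t_1t_2<1$. In the game $G^{ef}$, however, each of $t_1,t_2$ equals $6/5$ at a suitable point, and the two estimates can be placed at these different points. The determinant is then negative for every step size. Theorem 1 shows that no regular Lipschitz formulation avoids such a sign change, however many variables it adds.

## VII. Conclusion and outlook

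For finite-dimensional Lipschitz formulations with private views and a local error bound, the loss of monotonicity is intrinsic. It has a topological cause, which preconditioning does not affect. Arguments that compare the state only with the equilibrium, such as those of [1], therefore cannot be replaced by the classical theory of monotone or nonexpansive maps within this class.

We make no claim about infinite-dimensional states, time-varying rules, or encodings that are not Lipschitz in the costs. We have not optimized the constant 10, and it would be interesting to find the exact threshold as a function of $N$.

## Appendix

### 1) Proof of Lemma 1

Case (a) implies (2) by the Cauchy–Schwarz inequality. In cases (a) and (b), $\langle\Phi\mathcal A_F(z),z-z_F\rangle\ge0$ near $z_F$, for a nonsingular $\Phi$. The linear homotopy from $\Phi\mathcal A_F$ to $z\mapsto z-z_F$ thus has no other zero near $z_F$, and the index is $\pm1$.

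In case (c), for every large $p$ we have $\|T_F^p(z)-z_F\|\le\frac12\|z-z_F\|$ near $z_F$. If $L$ is a local Lipschitz constant of $T_F$, then
$$
\|z-z_F\|\le2\|z-T_F^p(z)\|\le2(1+L+\dots+L^{p-1})\|z-T_F(z)\|,
$$
which is (2). Also, $\mathrm{Id}-T_F^p$ has index 1 at $z_F$.

We now use the following result (see [16]). If $p$ is prime and a fixed point of a continuous map $T$ is an isolated fixed point of $T^p$, then the indices of $\mathrm{Id}-T$ and $\mathrm{Id}-T^p$ there are congruent modulo $p$. Applying it to all large primes shows that the index of $z_F$ is 1. ∎

### 2) Proof of Lemma 2

Let $h=1/24$. Choose a smooth $\chi:\mathbb R^N\to[0,1]$ with $\chi=1$ on $\mathbb B(0,\frac12)$, $\chi=0$ outside $\mathbb B(0,1)$, and $\|\nabla\chi\|\le3$. Choose a smooth odd $g:\mathbb R\to[-h,h]$ with $0\le g'\le5/4$ and $g(t)=h$ for $t\ge5h/6$.

Set $\xi_s=h\sum_{l=1}^ds_lq^l$, which gives the first claim. For an edge $e=\{s,s'\}$ in direction $l$, let $\xi_e=(\xi_s+\xi_{s'})/2$ and define
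$$
U_e^j(x)=\xi_e+q^l\chi(v)g(v_j),\qquad v=q^{-l}(x-\xi_e\boldsymbol u),\quad j=1,2,
$$
$$
a_e(x)=x_1-\chi(x)U_e^2(x),\qquad b_e(x)=x_2-\chi(x)U_e^1(x).
$$
We have $\xi_s=\xi_e+hs_lq^l$ and $h/6=1/144$. Hence $U_e^j=\xi_s$ on $\mathbb B(\xi_s\boldsymbol u,q^l/144)$, and $U_e^j=\xi_e$ outside $\mathbb B(\xi_s\boldsymbol u,2q^l)$. So $\nabla U_e^j$ is supported in the shell between these two radii.

Distinct edges $e,f$ at $s$ have distinct directions. Their shells are disjoint, because $2q<1/144$, and they lie in $\mathbb B(0,\frac12)$. Thus at each point at most one of $\nabla U_e^2$, $\nabla U_f^1$, $\nabla\chi$ is nonzero. It follows that
$$
DG^{ef}=I-tE+\Delta,\qquad 0\le t\le\tfrac54,\qquad\|\Delta\|\le3h=\tfrac18,
$$
where $E$ has a single entry 1, in position $(1,2)$ or $(2,1)$. The symmetric part is at least $(1-\frac58-\frac18)I=\frac14I$, and the norm is below $5/2$. So $G^{ef}\in\mathcal G$. The other properties of a pattern follow from the displayed formulas. ∎

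### 3) Proof of Lemma 3

Let $\mathcal P$ be the finite set of pairs $(G,G')$ in the statement. Choose $J\in\mathbb N$ and $\eta\in(0,\nu]$ with
$$
2m\Lambda/J+4\Lambda\eta\le\varepsilon/|\mathcal P|.
$$
Draw $(G_j,G_j')\in\mathcal P$ and $t_j\in[0,1]$, for $j=1,\dots,J$, uniformly and independently. Let $(F^1,c_1,r_1)$ be the given site. In the site $(F^j,c_j,r_j)$, insert $(1-t_j)G_j+t_jG_j'$, and pass to the next site with $r_{j+1}=\eta r_j$. Call the final game $F^t$.

Fix the pairs. The centers $c_j$ do not depend on $t$, so $F^t$ is affine in $t$. Its derivative in $t_j$ is $r_j(G_j'-G_j)((x-c_j)/r_j)$. This map has norm at most $2r_j$, and it vanishes outside $\mathbb B(c_j,r_j)\setminus\mathbb B(c_{j+1},r_{j+1})$. These sets are disjoint, so by (U2) the map $\zeta(t)=z_{F^t}$ satisfies
$$
\|\zeta(t)-\zeta(t')\|\le2\Lambda\max_jr_j|t_j-t_j'|.
$$
At a point of differentiability, test each of the $m$ coordinates of $\zeta$ along the directions $(\pm1/r_j)_j$. This gives
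$$
\sum_{j=1}^Jr_j^{-1}\|\partial_j\zeta(t)\|\le2m\Lambda.
$$
Take expectations and integrate along $t_j$. For some $j$,
$$
\mathbb E\,\big\|\zeta|_{t_j=1}-\zeta|_{t_j=0}\big\|\le2m\Lambda r_j/J.
$$
Deleting the insertions after the $j$-th changes each of these two zeros by at most $2\Lambda\eta r_j$. Hence
$$
\mathbb E\,\|z_{F^j[G_j]}-z_{F^j[G_j']}\|\le\varepsilon r_j/|\mathcal P|.
$$
The $j$-th site is independent of $(G_j,G_j')$. For some realization of that site, the sum of these distances over $\mathcal P$ is therefore at most $\varepsilon r_j$. ∎

### 4) Proof of Lemma 4

Every $\mathcal B_{ef}$ is $\Lambda$-Lipschitz. If $e\ne f$ meet at $s$, then $F[G^{ef}]\in\mathcal G$. By (U2) and (U3), $\mathcal B_{ef}$ then has a unique zero $y_{ef}\in\mathbb B(0,\Lambda)$, of index $\iota$, and
$$
\|\mathcal B_{ef}(y)\|\ge\|y-y_{ef}\|/\Lambda. \tag{4}
$$
For each vertex $s$, let $y_s$ be one of these zeros. By Lemma 3, all distinct $e,f$ at $s$ satisfy
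$$
\|y_{ef}-y_s\|\le\varepsilon,\qquad\|\mathcal B_{ef}(y_s)\|\le\Lambda\varepsilon. \tag{5}
$$
For three distinct edges $e,f,f'$ at $s$, the additive form (3) gives
$$
\mathcal B_{ee}-\mathcal B_{ef}=\mathcal B_{f'e}-\mathcal B_{f'f}. \tag{6}
$$
Relations (5) and (6) prove the second claim, for every edge.

*Choice of the edge.* Let $Q_f(y^2)$ be the term of $\mathcal B_{ef}$ that comes from $Q$. It does not depend on $e$. At each vertex $s$, label each incident edge $f$ by the class of the map
$$
v\mapsto\rho^{-1}\big(Q_f(y_s^2+\rho v)-Q_f(y_s^2)\big),\qquad\|v\|\le1.
$$
At each vertex, at most $n_0$ edges are alone in their class. This accounts for at most $n_02^d$ edges, whereas the cube has $d2^{d-1}>n_02^d$. So some edge $e=\{s,s'\}$ shares its class with another edge at each of its endpoints.

*Small balls.* Let $f\ne e$ share the class of $e$ at $s$. Note that $\mathcal B_{ee}-\mathcal B_{ef}=Q_e-Q_f$, and that this difference has norm at most $2\Lambda\varepsilon$ at $y_s$, by (5) and (6). On $\mathbb B(y_s,\rho)$ we thus have
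$$
\|\mathcal B_{ee}-\mathcal B_{ef}\|\le\rho/(4\Lambda)+2\Lambda\varepsilon.
$$
On the boundary of this ball, (4) gives $\|\mathcal B_{ef}\|\ge(\rho-\varepsilon)/\Lambda$. Since $\varepsilon\le\rho/(12\Lambda^2)$, the latter bound exceeds the former by at least $\gamma$. Hence $\|\mathcal B_{ee}\|\ge\gamma$ on the boundary, and $\mathcal B_{ee}$ has degree $\iota$ on the ball. The same holds at $s'$.

*Separation.* Take edges $f\ne e$ at $s$ and $\tilde f\ne e$ at $s'$. The games $F[G^{ef}]$ and $F[G^{e\tilde f}]$ have the same first component, while the equilibrium actions of agent 1 differ by at least $rq^d/12$. As $\pi$ is $\Lambda$-Lipschitz, $\|y_{ef}-y_{e\tilde f}\|\ge4\rho$. By (5), $\|y_s-y_{s'}\|\ge3\rho$. The two small balls are therefore disjoint, and they lie in $\{\|y\|<R\}$.

*Large ball.* Let $\mathcal B_0(y)=r^{-1}\mathcal A_F(z_F+ry)$. On $\|y\|=R$, (U3) gives $\|\mathcal B_0\|\ge3\Lambda$, and (U2) gives $\|\mathcal B_{ee}-\mathcal B_0\|\le2\Lambda$. Hence $\|\mathcal B_{ee}\|\ge\Lambda\ge\gamma$ there, and $\mathcal B_{ee}$ has degree $\iota$ on the large ball. By additivity, its degree on $\mathcal D$ is $\iota-2\iota=-\iota$. ∎

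### 5) Proof of Lemma 5

We construct nested sites $(F^k,c_k,r_k)$, $k=1,2,\dots$, each given by Lemma 3. At the $k$-th site, take $e$ and $\mathcal D_k$ from Lemma 4, and an edge $f\ne e$ that meets $e$. Write
$$
z_k=z_{F^k},\qquad\hat F^k=F^k[G^{ef}],\qquad\check F^k=F^k[G^{fe}].
$$
For $\|y^1\|,\|y^2\|\le R$, define
$$
\hat P_k(y^1)=r_k^{-1}\big(P(\hat F^k_1;z_k^1+r_ky^1)-P(F_1^k;z_k^1)\big),
$$
$$
\check Q_k(y^2)=r_k^{-1}\big(Q(\check F^k_{-1};z_k^2+r_ky^2)-Q(F^k_{-1};z_k^2)\big).
$$
Let $K_0=DK(z^\circ)$. Since $\mathcal A_{F^k}(z_k)=0$, (U4) shows that the operator $\mathcal B_{ee}$ of this site satisfies
$$
\|\mathcal B_{ee}(y)-K_0y-\hat P_k(y^1)-\check Q_k(y^2)\|\le\tau R\le\gamma/8. \tag{7}
$$
To continue, pass to the site of $\hat F^k$ with radius $\eta_0r_k$, where $\eta_0=\min\{\nu,\gamma/(16\Lambda)\}$, and apply Lemma 3 again.

The maps $\hat P_k$ are $\Lambda$-Lipschitz, with $\|\hat P_k(0)\|\le\Lambda$. By the Arzelà–Ascoli theorem, there are $j<k$ such that $\hat P_j$ and $\hat P_k$ are uniformly within $\gamma/8$. Moreover, $k$ is bounded in terms of $m$ and $\Lambda$. So are $1/\eta_0$ and the numbers $J$, $1/\eta$ in the proof of Lemma 3, which proves the claim on the radii.

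We stop at the $k$-th site and take $F=\check F^k$. This game is within $2\eta_0r_j$ of $\hat F^j$. By (U2), the map
$$
\tilde P(y^1)=r_j^{-1}\big(P(F_1;z_j^1+r_jy^1)-P(F_1^j;z_j^1)\big)
$$
is uniformly within $\gamma/8$ of $\hat P_j$. Define
$$
\Psi(y)=K_0y+\tilde P(y^1)+\check Q_k(y^2).
$$
Up to constants, both local terms now come from the single game $F$, viewed at two different scales. By (7), $\Psi$ is within $3\gamma/8$ of the operator $\mathcal B_{ee}$ of the $k$-th site. Hence
$$
\deg(\Psi,\mathcal D_k,w)=-\iota\qquad\text{for all }\|w\|<\gamma/2.
$$
By (D1), almost every such $w$ has a preimage in $E=\{y\in\mathcal D_k:\iota\det D\Psi(y)<0\}$. By (D2), $\int_E|\det D\Psi|\ge\operatorname{vol}\mathbb B(0,\gamma/2)$. As $E\subset\mathbb B(0,R)$, we have $|\det D\Psi|>(\gamma/(4R))^m$ on a subset of $E$ of positive measure.

Consider the invertible affine map $z(y)=(z_j^1+r_jy^1,\;z_k^2+r_ky^2)$, which sends $\mathbb B(0,R)$ into $Z$. The two scale factors cancel upon differentiation, so almost everywhere
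$$
D\Psi(y)=D\mathcal A_F(z(y))+K_0-DK(z(y)).
$$
By the choice of $\tau$, $\iota\det D\mathcal A_F<0$ on a subset of $Z$ of positive measure.

Finally, replace $F$ by a nearby game in the two local terms of $\Psi$. If the game is close enough, $\Psi$ changes by less than $\gamma/8$, and the argument is unchanged. ∎

### 6) Proof of Lemma 6

*Density of sites.* Let $F\in\mathcal G$ have equilibrium $c_0$, and let $H(x)=x-c_0$. As $t\downarrow0$, the game $F_t=(1-t)F+tH$ tends to $F$. For $t>0$ it satisfies both Jacobian bounds with a positive margin, as does $H$.

For $\delta>0$, take a Lipschitz $\lambda:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes beyond $\delta$, and satisfies $|\lambda'(s)|\le\delta/s$. The map $F_t+\lambda(\|x-c_0\|)(H-F_t)$ equals $H$ near $c_0$, and is within $(1+\theta)\delta$ of $F_t$. Its Jacobian is a convex combination of $DF_t$ and $I$, plus a term of norm at most $(1+\theta)\delta$. It thus belongs to $\mathcal G$ for small $\delta$. Hence the games that admit a site are dense.

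*Uniform bounds.* Let $\mathcal G^{(k)}$ be the set of games with $\|z_F\|\le k$ and
$$
\|z-z_F\|\le k\|\mathcal A_F(z)\|\qquad\text{whenever }\|z-z_F\|<1/k.
$$
If games in $\mathcal G^{(k)}$ converge to $F$, every cluster point of their zeros is a zero of $\mathcal A_F$, and so equals $z_F$. Hence $\mathcal G^{(k)}$ is closed, and $z_F$ is continuous on it.

These sets cover $\mathcal G$. By Baire's theorem, one of them has an interior point in the given open set. Choose such a point $F^\circ$ that admits a site. Choose a ball $\mathcal V$ around it, contained in both sets, on which $\|z_F-z^\circ\|<1/(2k)$.

For $F\in\mathcal V$, the error bound holds on $\mathbb B(z^\circ,1/(2k))$. In particular, for $F,F'\in\mathcal V$,
$$
\|z_{F'}-z_F\|\le k\|\mathcal A_F(z_{F'})-\mathcal A_{F'}(z_{F'})\|.
$$
By Definition 1, $z_F$ is therefore Lipschitz on $\mathcal V$ for $\|\cdot\|_*$, and hence for $\|\cdot\|_\infty\ge\|\cdot\|_*$. The index is constant on the convex set $\mathcal V$, by homotopy.

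This gives (U1)–(U3) on $\mathbb B(z^\circ,1/(2k))$, for some $\Lambda$. For small $r_0$, this ball contains $Z$, the built games lie in $\mathcal V$, and (U4) holds by continuity of $DK$. ∎

### 7) Proof of Theorem 1

Fix $r>0$ and a nonempty open subset of $\mathcal G$. Apply Lemmas 6 and 5 with $r_0$ small. We obtain a nonempty open set of games, inside the given one, for which $\iota\det D\mathcal A_F<0$ on a subset of $\mathbb B(z_F,r)$ of positive measure.

The opposite sign also occurs in this ball, by (D1) and (D2), because $z_F$ has index $\iota\ne0$. The union of the open sets so obtained is open and dense. It contains smooth games, since mollification preserves $\mathcal G$ and converges uniformly. Intersecting over $r=1,\frac12,\frac13,\dots$ gives the generic statement. ∎

### 8) Proof of Theorem 2

Use the initial site $(\mathrm{Id},0,r_0)$. As in the proof of Lemma 6, the global error bound makes $z_F$ Lipschitz in $F$, now with a global constant.

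For a built game, $\mathcal A_F-\mathcal A_{\mathrm{Id}}$ is bounded, while $\|\mathcal A_{\mathrm{Id}}(z)\|\to\infty$ as $\|z\|\to\infty$. The two operators thus have the same degree on large balls, and their zeros have the same index. Since $K$ is linear, (U1)–(U4) hold for all built games in $\mathcal G_\sigma$, with $\Lambda$ independent of $r_0$.

By Lemma 5, the games needed in the construction only use radii at least $\bar c\,r_0$. They are smooth, and at each point at most one insertion contributes to their second derivative. That derivative is therefore $O(1/r_0)$, uniformly over these games. For large $r_0$ they all lie in $\mathcal G_\sigma$. Lemma 5 then gives one sign of the determinant, and the nonzero index gives the other. ∎

### 9) Proof of Theorem 3

Suppose that $\boldsymbol A_F$ is restricted monotone with respect to $z_F$ for every game. By separability, so is each of its blocks. Here (3) holds with $z^1=z_1$, without any change of coordinates. Apply Lemmas 6, 3 and 4, and write $\mathcal B=\mathcal B_{ee}$.

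Take an edge $f\ne e$ at $s$, and let $v_s=(y_{ef}^1,y_{fe}^2)$, where $y_{ef},y_{fe}$ are the zeros of $\mathcal B_{ef},\mathcal B_{fe}$. The first local term of $\mathcal B$ is that of $\mathcal B_{ef}$, and the second is that of $\mathcal B_{fe}$. As $K$ is monotone,
$$
\langle\mathcal B(y)-\mathcal B(v_s),y-v_s\rangle\ge0.
$$
By Lemma 4, $\|v_s-y_s\|\le2\varepsilon$ and $\|\mathcal B(v_s)\|\le5\Lambda\varepsilon$. Hence, for $v=v_s$ and all $\|y\|\le R$,
$$
\langle\mathcal B(y),y-v\rangle\ge-10\Lambda R\varepsilon=-\gamma^2/(5\Lambda). \tag{8}
$$
The same holds for the analogous point $v_{s'}$. Since (8) is affine in $v$, it holds on the whole segment from $v_s$ to $v_{s'}$.

This segment crosses the boundary of $\mathbb B(y_s,\rho)$ at some point $v$, where $\|\mathcal B(v)\|\ge\gamma$. Take
$$
y=v-\frac{\gamma}{2\Lambda}\frac{\mathcal B(v)}{\|\mathcal B(v)\|}\in\mathbb B(0,R).
$$
As $\mathcal B$ is $\Lambda$-Lipschitz, $\langle\mathcal B(y),y-v\rangle\le-\gamma^2/(4\Lambda)$, which contradicts (8).

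So $\langle\boldsymbol A_F(z)-\boldsymbol A_F(z_F),z-z_F\rangle<0$ for some $F$ and $z$. For large $\alpha$, this term multiplied by $\alpha$ dominates $\langle K(z-z_F),z-z_F\rangle$. ∎
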